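# The Sample Complexity of Entropic Barycenters for Every Bounded Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous barycenter solvers learn dual potentials from samples and use them to transport unseen points. Kolesov et al. noticed that the statistical error of their solver is governed by the transport cost rather than by the class of potentials. We determine this dependence. To a cost $c$ and a regularization $\epsilon$ we attach numbers $\theta_n$, the least odds of a decoding error among $n$-word codes for the Gibbs kernel $e^{-c/\epsilon}$. We prove that, up to logarithmic factors, the worst-case minimax duality gap with $N$ samples per input equals
$$\epsilon\max_{2\le n\le N}\sqrt{\tfrac nN}\,\log\Big(1+\tfrac1{\theta_n}\sqrt{\tfrac nN}\Big).$$
The result has three features: (i) it holds for each bounded measurable cost separately, for all $N$ and all $\epsilon$ up to the scale of the cost; (ii) the rate is attained by maximizing the empirical dual objective; (iii) the same formula gives the worst-case bias of the plug-in estimator of the entropic transport cost and, as $\epsilon\to0$, of the unregularized one.

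## 1 Introduction

An optimal transport (OT) barycenter summarizes several distributions by one that is cheap to reach from all of them [2]. In learning problems the inputs are known only through samples, and the transport plans must work outside the training set. Kolesov et al. [1] gave such a method for entropic OT (EOT) with general costs. It maximizes a dual objective, and the remaining duality gap is $\epsilon$ times the KL error of the learned plans.

They observed that the estimation error depends little on the class of potentials and strongly on the cost. They bounded it by $O(N^{-1/(D+1)})$ for Lipschitz costs in dimension $D$, and by $O(N^{-1/2})$ for feature-based quadratic costs. The two-marginal literature has a similar shape, with one analysis for each family of costs (§3). This leaves a basic question open: ***given a cost, how many samples does it require?***

**Contributions.** We answer this question, up to logarithms, for every bounded cost.

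1. We identify a sequence of numbers attached to the cost that determines the minimax duality gap (§4.1).
2. We show that the empirical maximizer attains this rate. So does any sufficiently accurate solver, after one explicit correction step (§4.2). We prove the matching lower bound (§4.3).
3. We characterize the worst-case plug-in bias for two-marginal EOT and for unregularized OT (§4.4).
4. We evaluate the rate in examples. For feature-based quadratic costs, the learning curve has four distinct phases (§5).

**Notations.** All spaces are standard Borel. Costs and potentials are bounded and measurable, and estimators are measurable. We write $\mu(g)$ or $\mu g$ for $\int g\,d\mu$, and $\operatorname{osc}g=\sup g-\inf g$. Except as a superscript, $C$ denotes a universal constant that may change from line to line.

## 2 Background

### 2.1 Entropic optimal transport

Fix a cost $c:\mathcal X\times\mathcal Y\to\mathbb R$, a number $\epsilon>0$ and a reference probability measure $\nu$ on $\mathcal Y$. A potential $f:\mathcal Y\to\mathbb R$ defines a transform and conditional plans $\mu_x^f=p_x^f\,\nu$:
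$$f^C(x)=-\epsilon\log\int e^{(f(y)-c(x,y))/\epsilon}d\nu(y),\qquad p_x^f(y)=e^{(f^C(x)+f(y)-c(x,y))/\epsilon}.\tag{1}$$
EOT duality for bounded costs [3] states that
$$\mathrm{EOT}_\epsilon(P,\nu):=\inf_{\pi\in\Pi(P,\nu)}\big\{\pi(c)+\epsilon\,\mathrm{KL}(\pi\|P\otimes\nu)\big\}=\sup_{\nu(f)=0}Pf^C,\tag{2}$$
where $\Pi$ denotes the set of couplings. The infimum with $\epsilon=0$ defines the unregularized cost $\mathrm{EOT}_0$.

### 2.2 Entropic OT barycenter

Consider inputs $P_k$ on $\mathcal X_k$, costs $c_k$, and weights $\lambda_k>0$ summing to one, for $k\le K$. For a tuple $f=(f_1,\dots,f_K)$ put $\bar f=\sum_k\lambda_kf_k$ if $K\ge2$, and $\bar f=\nu(f_1)$ if $K=1$. Call $f$ *admissible* if $\bar f=0$, and set
$$\mathcal L(f)=\sum_k\lambda_kP_kf_k^{C_k},\qquad\mathcal L^*=\sup_{f\text{ admissible}}\mathcal L(f).$$
For $K=1$ this is problem (2). For $K\ge2$ it is the dual barycenter problem of [1, Theorem 4.1]. There $\nu$ is normalized Lebesgue measure, and the manifold-constrained setup corresponds to its image under a generator. In that setting, [1, Theorem 4.2] identifies the gap with the error relative to the optimal plans $\pi_k^*$:
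$$\mathcal L^*-\mathcal L(f)=\epsilon\sum_k\lambda_k\int\mathrm{KL}\big(\pi_k^*(\cdot|x)\,\|\,\mu_x^{f_k}\big)\,dP_k(x).\tag{3}$$

### 2.3 Statistical aspects of the barycenter task

> The learner knows the costs, the weights, $\epsilon$ and $\nu$. It receives $N\ge2$ independent samples from each $P_k$ and returns an admissible tuple $f$. Its risk is $\mathrm{Gap}(f)=\mathbb E[\mathcal L^*-\mathcal L(f)]$.

Replacing $P_k$ by the empirical measures $\hat P_k$ defines $\hat{\mathcal L}$ and $\hat{\mathcal L}^*$. Let $\hat f$ maximize $\hat{\mathcal L}$; such a tuple exists by Lemma A.2. We also study $\mathrm{Bias}=\mathbb E\hat{\mathcal L}^*-\mathcal L^*\ge0$.

## 3 Related works

**Barycenters.** Besides [1], Chizat [4] bounds the KL error of the empirical entropic barycenter for smooth costs. Li and Chen [5] study a multimarginal regularization, and Portales et al. [6] study barycenters with a prescribed number of atoms.

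**Two marginals.** Sharp unregularized rates are known for smooth costs [7], and the rates adapt to the simpler of the two marginals [8]. For EOT, parametric rates were proved for smooth [9], bounded [10] and Lipschitz [11, 12] costs, and under entropy conditions on the transforms [13]. Stromme [11] raises the need for a systematic study of lower bounds. Recent minimax studies treat the costs $\|x-y\|^p$ on a cube [14] and the uniform estimation of Sinkhorn potentials [15].

| Work | Costs | Quantity | Upper bound |
|---|---|---|---|
| [1] | Lipschitz | gap | $N^{-1/(D+1)}$ |
| [1] | feature-based quadratic | gap | $e^{O(1/\epsilon)}N^{-1/2}$ |
| [4] | smooth | KL to barycenter | $\epsilon^{-1-D/2}N^{-1/2}$ |
| [10] | bounded | bias | $e^{O(1/\epsilon)}N^{-1}$ |
| [11, 12] | Lipschitz | bias | $\epsilon^{-D/2}N^{-1/2}$ |
| **Ours** | **any bounded cost** | **gap and bias** | **tight for each cost, up to logarithms** |

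*Table 1: Bounds that make no assumption on the input densities.*

These works give sufficient conditions or analyze particular families of costs. We know of no earlier result that gives matching upper and lower bounds for an arbitrary fixed cost, even for unregularized OT.

## 4 Main results

### 4.1 Codes for a cost and the minimax rate

An *$n$-code* is a list of triples $(x_i,y_i,v_i)\in\mathcal X\times\mathcal Y\times\mathbb R$, $i\le n$, with repetitions allowed. Its *margins* are
$$d_{ij}=\big[c(x_i,y_j)-v_j\big]-\big[c(x_i,y_i)-v_i\big].$$
If $y_j$ is given weight $e^{v_j/\epsilon}$, the Gibbs kernel sends $x_i$ to $y_j$ with probability proportional to $e^{-d_{ij}/\epsilon}$. Thus $\sum_{j\ne i}e^{-d_{ij}/\epsilon}$ is the odds that the word $i$ is decoded wrongly. Optimizing over $n$-codes, define
$$\theta_n=\inf\frac1n\sum_{i\ne j}e^{-d_{ij}/\epsilon},\qquad\gamma_n=\sup\min_{i\ne j}d_{ij}.$$
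With $\psi(a,\theta)=a\log(1+a/\theta)$, our rate is
$$\rho_N(c,\epsilon)=\epsilon\max_{2\le n\le N}\psi\big(\sqrt{n/N},\theta_n\big),\qquad\rho_N(c,0)=\max_{2\le n\le N}\gamma_n\sqrt{n/N}.\tag{4}$$
The scale of the cost is
$$\Delta(c)=\sup\big[c(x,y')+c(x',y)-c(x,y)-c(x',y')\big]=2\gamma_2.$$
We can write $d_{ij}=c(x_i,y_j)-u_i-v_j$ with $u_i+v_i=c(x_i,y_i)$. Hence all these quantities are unchanged when the variables of $c$ are exchanged, or when functions of one variable are added to $c$.

Put $\Lambda=\log(2KN)$ and $\kappa=K\max_k\lambda_k$. Put $\beta=1-\sum_k\lambda_k^2$ if $K\ge2$, and $\beta=1$ if $K=1$. For equal weights, $\kappa=1$ and $\beta\ge1/2$.

**Theorem 4.1** (Sample complexity for every cost [proof in A.5]). *Let $c_1=\dots=c_K=c$ be any bounded measurable cost, and let $0<\epsilon\le\Delta(c)$. Write $\rho_N=\rho_N(c,\epsilon)$. Then*
$$\frac{\beta^2\rho_N}{C\Lambda^2}\le\sup_\nu\ \inf_f\ \sup_{P_1,\dots,P_K}\mathrm{Gap}(f)\le\sup_{\nu,P_1,\dots,P_K}\mathrm{Gap}(\hat f)\le C\kappa\Lambda^4\rho_N,$$
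*where the infimum is over all estimators. Moreover,*
$$\frac{\beta^2\rho_N}{C}\le\sup_{\nu,P_1,\dots,P_K}\mathrm{Bias}\le C\kappa\Lambda^4\rho_N.$$

The formula has a simple reading. From $N$ samples, the masses of $n$ points are known up to a relative error $a=\sqrt{n/N}$. Repairing this imbalance through a kernel that leaks a fraction $\theta$ of its mass costs about $\epsilon\psi(a,\theta)$. The theorem says that such finite configurations are the only obstruction to learning.

**Relation to prior works.** We have $\gamma_n>0$ exactly when some $n\times n$ submatrix of $c$ has a unique optimal assignment. So $(\gamma_n)$ is a scale-sensitive version of the tropical rank [16]. It plays the role that the fat-shattering dimension plays in regression [17].

### 4.2 Upper bound for inexact solvers

In practice $\hat{\mathcal L}$ is maximized only approximately. Given inputs $P=(P_k)$ and functions $u_k$ on $\mathcal X_k$, define the admissible tuple
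$$\mathrm{Step}(P,u)=(g_k-\bar g)_{k\le K},\qquad g_k(y)=-\epsilon\log\int e^{(u_k(x)-c_k(x,y))/\epsilon}dP_k(x).\tag{5}$$
For admissible $f$, put $f^\sharp=\mathrm{Step}\big(\hat P,(f_k^{C_k})_k\big)$. This is one round of iterative Bregman projections [18] on the training data.

**Theorem 4.2** (Generalization bound [proof in A.3]). *Let $c_1,\dots,c_K$, $\nu$, $P_1,\dots,P_K$ and $\epsilon>0$ be arbitrary. Let $f$ be any estimator, with optimization error $\delta=\mathbb E[\hat{\mathcal L}^*-\hat{\mathcal L}(f)]$. Then*
$$\mathrm{Gap}(f^\sharp)+\mathrm{Bias}\le C\Lambda\,\delta+C\kappa\Lambda^4\max_k\rho_N(c_k,\epsilon).$$

Suppose $f$ maximizes $\hat{\mathcal L}$ over a class of admissible networks with approximation error $A$. Then $\delta\le A+\mathrm{Bias}$. Bounding the bias by the case $f=\hat f$ gives
$$\mathrm{Gap}(f^\sharp)\le C\Lambda A+C\kappa\Lambda^5\max_k\rho_N(c_k,\epsilon),$$
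whatever the size of the networks.

**Relation to prior works.** The analysis in [1] uses uniform convergence, which cannot give rates faster than $N^{-1/2}$. We localize instead, and bound three kinds of complexity by codes.

- Above the scale $\epsilon\log N$, shattered sets yield codes. Here we use the fact from [8] that $c$-transforms do not increase covering numbers.
- Below this scale, the conditional plans have short random descriptions. This is a form of Maurey's empirical method [19]. We apply it to the square root of a loss, in the spirit of [20].
- Singular values of the plan close to one yield codes. This step combines the spectral embedding used for higher-order Cheeger inequalities [21] with Shannon's random coding and expurgation.

### 4.3 Lower bound for a given reference measure

**Theorem 4.3** (Every code is an obstruction [proof in A.4]). *Let $c_1=\dots=c_K=c$, let $\nu_0$ be a probability measure on $\mathcal Y$, and let $n\le N$ be even. For points $x_1,\dots,x_n$, define probability measures $\mu_i\propto e^{-c(x_i,\cdot)/\epsilon}\nu_0$. Suppose a partition $A_1,\dots,A_n$ of $\mathcal Y$ satisfies*
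$$\frac1n\sum_i\mu_i(\mathcal Y\setminus A_i)\le\frac\theta{1+\theta},\qquad0<\theta\le\frac34.$$
*Take $\nu=\nu_0$ if $K\ge2$, and $\nu=\frac1n\sum_i\mu_i$ if $K=1$. Put $r=\beta^2\epsilon\,\psi(\sqrt{n/N},\theta)$.*

*Then every estimator has $\mathrm{Gap}\ge r/(C\Lambda^2)$ for some inputs supported on $\{x_1,\dots,x_n\}$. If all inputs equal $\frac1n\sum_i\delta_{x_i}$, then $\mathrm{Bias}\ge r/C$.*

### 4.4 Two marginals and vanishing regularization

**Corollary 4.4** (Plug-in transport costs [proof in A.5]). *Let $c$ be bounded and measurable, and let $0\le\epsilon\le\Delta(c)$. For independent empirical measures $\hat P,\hat Q$ of size $N$,*
$$\frac{\rho_N(c,\epsilon)}C\le\sup_{P,Q}\big[\mathbb E\,\mathrm{EOT}_\epsilon(\hat P,\hat Q)-\mathrm{EOT}_\epsilon(P,Q)\big]\le C\log^4(2N)\,\rho_N(c,\epsilon).$$

The rate can often be read off from the margins alone.

**Proposition 4.5** (Regularization removes small margins [proof in A.5]). *For $0<\epsilon\le\Delta(c)$, with maxima over $2\le n\le N$ and $\max\emptyset=0$,*
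$$\tfrac12\max_{n:\ \gamma_n\ge2\epsilon\log N}\gamma_n\sqrt{n/N}\ \le\ \rho_N(c,\epsilon)\ \le\ C\max_{n:\ \gamma_n\ge\epsilon/8}\gamma_n\sqrt{n/N}.$$

## 5 Examples

In this section $K$ and the weights are fixed, and $\epsilon\le\Delta(c)$.

### 5.1 Lipschitz costs and data manifolds

Every code satisfies
$$d_{ij}+d_{ji}=c(x_i,y_j)+c(x_j,y_i)-c(x_i,y_i)-c(x_j,y_j).$$
Suppose $c$ is uniformly Lipschitz in one variable, and this variable ranges over a bounded subset of $\mathbb R^D$ with $D\ge2$. The pigeonhole principle gives $\gamma_n=O(n^{-1/D})$, so
$$\rho_N=O\big(\min\{N^{-1/D},\ \epsilon^{1-D/2}N^{-1/2}\}\big).$$
For a cost $c(x,G(z))$ that is Lipschitz in a bounded latent variable $z$, one may take $D$ to be the latent dimension.

As a check, let $c=\|x-y\|^p$ on $[0,1]^D$, with $p\in\{1,2\}$ and $D\ge2p$. Then $\gamma_n\asymp n^{-p/D}$. A grid with $y_i=x_i$ gives the lower bound. For $p=2$, the upper bound follows from $d_{ij}+d_{ji}\le\frac12\|(x_i+y_i)-(x_j+y_j)\|^2$. While $\epsilon\log N$ is small, the rate is therefore $\min\{N^{-p/D},\epsilon^{1-D/(2p)}N^{-1/2}\}$ up to logarithms. For $K\ge2$, this lower bound already holds for Lebesgue $\nu$: apply Theorem 4.3 with the grid cells as the sets $A_i$.

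### 5.2 Feature-based quadratic costs

Let $c(x,y)=\frac12\|x-y\|^2$, where the features $x,y$ lie in the unit ball of a Euclidean space of dimension at least $N$. The average margin of an $n$-code is
$$\frac1{n-1}\sum_i\langle x_i-\bar x,\,y_i-\bar y\rangle\le\frac n{n-1},$$
where $\bar x,\bar y$ are the means. A regular simplex with $y_i=x_i$ has all margins equal to $n/(n-1)$. By Jensen's inequality, $\theta_n=(n-1)e^{-n/((n-1)\epsilon)}$.

Let $N=\lceil e^{\tau/\epsilon}\rceil$ with $\tau>0$, and let $\epsilon\to0$. For fixed $n$, we have $\epsilon\log\psi(\sqrt{n/N},\theta_n)\to\min\{-\frac\tau2,\frac n{n-1}-\tau\}$. For $n=N$ the limit is $\min\{0,1-\tau\}$. All terms with $n\ge n_0$ are at most $\min\{C/\epsilon,\,2e^{n_0/((n_0-1)\epsilon)}/N\}$. Theorem 4.1 therefore gives
$$\epsilon\log(\text{minimax gap})\ \longrightarrow\ \begin{cases}0,&\tau\le1,\\1-\tau,&1\le\tau\le2,\\-\tau/2,&2\le\tau\le4,\\2-\tau,&\tau\ge4.\end{cases}$$
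On the exponential scale, the risk first stays flat. It then decays like $1/N$, slows down to $1/\sqrt N$, and finally returns to $1/N$.

### 5.3 Large samples

For any cost, Lemma A.1(i) gives $\psi(\sqrt{n/N},\theta_n)\le n/(N\theta_n)\le2/(N\theta_2)$. The term $n=2$ matches this bound once $N\ge2e^{\Delta(c)/\epsilon}$. In that range,
$$\rho_N\asymp\epsilon\,e^{\Delta(c)/(2\epsilon)}/N.$$
This identifies, for each cost, the exponent in the constant of the fast rate.

## 6 Potential impact and limitations

**Potential impact.** Task-specific costs often come from feature maps or generators and have no convenient regularity theory. Formula (4) reduces their statistical analysis to a deterministic question about finite submatrices.

**Methodological limitations.** We have not optimized the logarithms or the dependence on unbalanced weights. Theorem 4.2 takes the optimization error as given and assumes that the correction step is computed exactly. We do not analyze MCMC or running time.

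**Problem setup limitations.** The characterization is worst-case over the inputs and the reference measure, and its lower bound takes equal costs. Particular inputs can be much easier [12]. The minimax statement concerns estimators that return admissible potentials, as in [1]. Corollary 4.4 concerns the plug-in estimator only.

## References

[1] A. Kolesov, P. Mokrov, I. Udovichenko, M. Gazdieva, G. Pammer, A. Kratsios, E. Burnaev, A. Korotin. Energy-guided continuous entropic barycenter estimation for general costs. NeurIPS, 2024. arXiv:2310.01105.

[2] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. SIAM J. Math. Anal., 2011.

[3] S. Di Marino, A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. J. Sci. Comput., 2020.

[4] L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.

[5] P. Li, X. Chen. Sample complexity and weak limits of nonsmooth multimarginal Schrödinger system with application to optimal transport barycenter. arXiv:2502.02726.

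[6] L. Portales, E. Pauwels, E. Cazelles. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274.

[7] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.

[8] S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

[9] A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS, 2019.

[10] P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.

[11] A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

[12] A. González-Sanz, M. Nutz, A. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

[13] M. Groppe, S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. arXiv:2306.13580.

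[14] Minimax estimation in entropic optimal transport. arXiv:2612.36049.

[15] D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.

[16] M. Develin, F. Santos, B. Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, 2005.

[17] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[18] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyré. Iterative Bregman projections for regularized transportation problems. SIAM J. Sci. Comput., 2015.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[20] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[21] J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.

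[22] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

## A Proofs

Dividing costs and potentials by $\epsilon$, we assume $\epsilon=1$, except in the proof of Corollary 4.4. Put $\phi(s)=e^s-1-s$. Concavity of the logarithm gives, for $0<t\le1$,
$$\psi(ta,\theta)\ge t^2\psi(a,\theta),\qquad\psi(a,\theta/t)\ge t\,\psi(a,\theta).\tag{6}$$

### A.1 Auxiliary statements

**Lemma A.1** (Properties of $\theta_n$). *Write $\Delta=\Delta(c)$.*

*(i) We have $\theta_2=e^{-\Delta/2}$ and $n^{-1}e^{-\gamma_n}\le\theta_n\le ne^{-\gamma_n}$. The sequence $\theta_n/(n-1)$ is nondecreasing.*

*(ii) If $M_{ij}=a_ib_je^{-c(x_i,y_j)}$ with $a_i,b_j>0$, then $\theta_n\le\frac1n\sum_{i\ne j}M_{ij}/M_{ii}$.*

*(iii) Let $\rho\ge\rho_N$. Then $N\rho\ge\max\{1,\Delta\}$, and $n/(\theta_n+\rho)\le4N\rho$ for $2\le n\le N$. If $\rho<1$, then $1/\theta_N\le2\rho$.*

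*(iv) If $\Delta\ge1$, there are an even $n\le N$ and an $n$-code such that $\theta=\frac1n\sum_{i\ne j}e^{-d_{ij}}$ satisfies $\theta\le3/4$ and $\rho_N\le C\psi(\sqrt{n/N},\theta)$.*

*Proof.* (i) For $n=2$, optimize over $v_1-v_2$. The two-sided bound compares a sum with its largest term. Monotonicity follows by passing to a uniformly random subcode.

(ii) Take $v_j=\log b_j$.

(iii) The term $n=2$ and (6) give $\rho\ge\frac2N\log(1+e^{\Delta/2})$. Now let $a=\sqrt{n/N}$. If $a\le2\rho$, then $a^2/\rho\le4\rho$. If $a>\rho$, then $a/\theta_n\le e^{\rho/a}-1\le2\rho/a$. These two cases give the remaining claims.

(iv) Let $n_*$ attain the maximum in (4). Let $n\le n_*$ be the largest even integer with $\theta_n\le2/3$. It exists because $\theta_2\le e^{-1/2}$.

If $n\ge n_*-1$, then (6) gives $\rho_N\le\frac32\psi(\sqrt{n/N},\theta_n)$. Otherwise $\theta_{n+2}>2/3$, so $\theta_{n_*}\ge\frac23\cdot\frac{n_*-1}{n+1}$, and
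$$\rho_N\le\frac{n_*}{N\theta_{n_*}}\le\frac{3(n+1)}N\le C\psi(\sqrt{n/N},\theta_n).$$
In either case, choose a code with $\theta\le\frac98\theta_n$ and use (6). ∎

For finitely supported inputs, call an admissible $f^*$ *balanced* if all the mixtures $\sum_xP_k(x)\mu_x^{f_k^*}$ equal one measure $Q$, with $Q=\nu$ when $K=1$.

**Lemma A.2** (Finitely supported inputs).

*(i) A balanced $f^*$ maximizes $\mathcal L$, and (3) holds with $\pi_k^*(\cdot|x)=\mu_x^{f_k^*}$. Any other maximizer differs from $f^*$ by constants, $\nu$-almost everywhere.*

*(ii) There is a balanced tuple of the form $\mathrm{Step}(P,u)$.*

*(iii) If $f$ is admissible and $u_k=f_k^{C_k}$, then $\mathcal L(\mathrm{Step}(P,u))\ge\mathcal L(f)$.*

*Proof.* (i) By (1),
$$\mathrm{KL}(\mu_x^{f_k^*}\|\mu_x^{f_k})=(f_k^*)^{C_k}(x)-f_k^{C_k}(x)-\mu_x^{f_k^*}(f_k-f_k^*).\tag{7}$$
After averaging over $x$ and $k$, the last term becomes $\sum_k\lambda_kQ(f_k-f_k^*)=0$. All the claims follow.

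(ii) As in [4, Proposition 2.6], consider the smooth function of finitely many variables
$$\mathcal D(u)=\sum_k\lambda_kP_ku_k-\log\int e^{-\bar g}d\nu,$$
with $g$ as in (5). Adding a constant to one $u_k$ leaves it unchanged, so normalize $\max u_k=0$ on the support of $P_k$. Then the $g_k$ are uniformly bounded, and $\mathcal D(u)\to-\infty$ as $\|u\|\to\infty$. Hence a maximizer exists.

With $Q\propto e^{-\bar g}\nu$, its first-order condition is $\int e^{u_k(x)+g_k-c_k(x,\cdot)}dQ=1$ for each $x$ in the support. Therefore $f^*=\mathrm{Step}(P,u)$ has $\mu_x^{f_k^*}=e^{u_k(x)+g_k-c_k(x,\cdot)}Q$. By the definition of $g_k$, the $P_k$-mixture of these measures is $Q$.

(iii) Let $f'=\mathrm{Step}(P,u)$. Fubini's theorem gives $\int e^{f_k-g_k}d\nu=1$. Hölder's inequality, or Jensen's when $K=1$, then gives $\int e^{-\bar g}d\nu\le1$. By Fubini again,
$$P_ke^{u_k-(f_k')^{C_k}}=\int e^{f_k'-g_k}d\nu=\int e^{-\bar g}d\nu\le1.$$
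Jensen's inequality yields $P_ku_k\le P_k(f_k')^{C_k}$. ∎

For a function $\xi(k,x)$, write $P\xi=\sum_k\lambda_kP_k\xi(k,\cdot)$, and define $\hat P\xi$ likewise. We use four standard facts.

**(F1)** For a finite family $\mathcal A$ with $|\xi|\le b$, Hoeffding's lemma gives
$$\mathbb E\max_{\xi\in\mathcal A}(P-\hat P)\xi\le Cb\sqrt{\kappa\log|\mathcal A|/(KN)}.$$

**(F2)** If $0\le\xi\le b$, then
$$\mathbb E\max_{\xi\in\mathcal A}(P\xi-2\hat P\xi)\le2b\kappa\log|\mathcal A|/(KN).$$
Indeed, for $\tau=KN/(2b\kappa)$, each of the $KN$ independent summands of $2\tau\hat P\xi$ lies in $[0,1]$. There $e^{-z}\le1-z/2$, so $\mathbb Ee^{\tau(P\xi-2\hat P\xi)}\le1$.

**(F3)** Let $\bar\xi$ be the mean of $n$ i.i.d. variables in $[0,b]$. Bernstein's inequality gives $|\sqrt{\bar\xi}-\sqrt{\mathbb E\bar\xi}|\le C\sqrt{bz/n}$ with probability at least $1-2e^{-z}$.

**(F4)** A class *$s$-shatters* $x_1,\dots,x_n$ if there are levels $r_i$ such that, for every set $I$ of indices, some member is at least $r_i+s$ at $x_i$ for $i\in I$ and at most $r_i-s$ for $i\notin I$. Consider a class on at most $m$ points, with values in an interval of length $b\ge4s$. Suppose it $s$-shatters no set of more than $d$ points. Then it is covered by $\exp\big(C(d+1)\log^2(mb/s)\big)$ supremum-norm balls of radius $4s$. See [17] or [22, Theorem 12.8].

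### A.2 Codes control the conditional plans

**Lemma A.3** (Envelope and spectrum). *Let $\rho_N\le\rho<1$ and $S=2N\rho$. Let $P$ have finite support $\mathcal X'$, let $f$ be any potential, and let $Q=\sum_xP(x)\mu_x^f$. Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the operator $T:L^2(Q)\to L^2(P)$ given by $Th(x)=\mu_x^f(h)$. Then:*

*(i) $\int\max_{x\in\mathcal X'}p_x^f\,d\nu\le S$.*

*(ii) $\theta_2\le1-\sigma_2^2$.*

*(iii) If $n\ge2$, $j\ge200n$ and $1-\sigma_j\le1/200$, then $\theta_n\le8(1-\sigma_j)$.*

*(iv) $\sum_{j\ge2}\sigma_j^2/(1-\sigma_j^2+\rho)\le CN\rho\Lambda$.*

*Proof.* (i) Let $\bar p=\max_xp_x^f$ and $S_0=\nu(\bar p)$. Draw $y_1,\dots,y_N$ independently from $\bar p\,\nu/S_0$, and let $x_i$ attain the maximum at $y_i$. The matrix $M_{ij}=p_{x_i}^f(y_j)/\bar p(y_j)$ has unit diagonal, and $\mathbb EM_{ij}=1/S_0$ for $i\ne j$. Lemma A.1(ii) gives $\theta_N\le N/S_0$, and Lemma A.1(iii) gives $S_0\le S$.

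(ii) The function $\log(p_x^f/p_{x'}^f)$ has oscillation at most $\Delta$. So one of the two densities is everywhere at least $e^{-\Delta/2}=\theta_2$ times the other. Hence $\operatorname{osc}(Th)\le(1-\theta_2)\operatorname{osc}h$. The adjoint $T^*$ does not increase oscillation. Apply both facts to a nonconstant eigenfunction of $TT^*$.

(iii) Put $\tau=1-\sigma_j>0$, $r(x,y)=\frac{d\mu_x^f}{dQ}(y)$ and $\pi=r\,P\otimes Q$. Let $\Phi(x),\Psi(y)\in\mathbb R^j$ collect the first $j$ orthonormal singular functions, starting with the constant $1$. Then
$$\mathbb E_P|\Phi|^2=j,\qquad\mathbb E_\pi|\Phi-\Psi|^2\le2\tau j,\qquad\mathbb E_{P\otimes Q}\langle\Phi,\Psi\rangle^2=j.$$
Put $W(x,y)=|\Phi(x)|\,|\Psi(y)|\ge1$. Call $(x,y)$ *aligned* if $\langle\Phi(x),\Psi(y)\rangle\ge W/2$. On non-aligned pairs, $W\le|\Phi-\Psi|^2$. Consequently,
$$\mathbb E_\pi[W;\text{ not aligned}]\le2\tau j,\qquad\mathbb E_{P\otimes Q}[W^2;\text{ aligned}]\le4j.\tag{8}$$

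Consider the measure
$$\omega=\min\{|\Phi|,|\Psi|\}^2\,\mathbf 1\{r\ge W/16\}\,\pi.$$
By the triangle inequality in $L^2(\pi)$, we have $\mathbb E_\pi\min\{|\Phi|,|\Psi|\}^2\ge j(1-\sqrt{2\tau})^2\ge0.81j$. By (8), $\mathbb E_\pi[W;\,r<W/16]\le2\tau j+j/4$. Thus $\omega$ has mass at least $j/2$. Its marginals are at most $|\Phi|^2P$ and $|\Psi|^2Q$.

Draw $2n$ independent pairs $(x_a,y_a)$ from the normalization of $\omega$, and set $M_{ab}=(r/W)(x_a,y_b)$. This matrix has the form required in Lemma A.1(ii), and $M_{aa}\ge1/16$. For $a\ne b$, the law of $(x_a,y_b)$ is at most $4j^{-2}W^2\,P\otimes Q$. So (8) gives
$$\Pr\big((x_a,y_b)\text{ aligned}\big)\le16/j,\qquad\mathbb E[M_{ab};\text{ not aligned}]\le8\tau/j.$$

There are fewer than $4n^2$ off-diagonal entries, and $j\ge200n$. By Markov's inequality, some realization has at most $n$ aligned off-diagonal entries, while the other off-diagonal entries sum to at most $n\tau/2$. Delete one index of each aligned entry, and keep $n$ of the remaining indices. Lemma A.1(ii) gives $\theta_n\le8\tau$.

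(iv) Since $\sum_xP(x)r(x,y)=1$, part (i) gives
$$\sum_j\sigma_j^2=\mathbb E_{P\otimes Q}r^2\le\int\max_xr\,dQ\le S.$$
So the terms with $1-\sigma_j>1/200$ contribute at most $200S$. Every other index satisfies $j\le2S\le4N$. For such an index, put $n=\max\{2,\lfloor j/200\rfloor\}\le N$. Parts (ii) and (iii), with Lemma A.1(iii), bound its term by $8/(\theta_n+\rho)\le CN\rho/j$. Sum over $j$. ∎

### A.3 Proof of Theorem 4.2

Put $\rho=\max_k\rho_N(c_k,1)$ and $\Delta=\max_k\Delta(c_k)$, so that $N\rho\ge\max\{1,\Delta\}$. By Lemma A.2(iii), the optimization error of $f^\sharp$ is at most that of $f$. We may therefore take $\delta$ to be the optimization error of $f^\sharp$.

**Step 0: reductions.** Fixing one point in each space, write $c_k=c_k'+a_k(x)+b_k(y)$ with $|c_k'|\le\Delta$. Replace $c_k$ by $c_k'$, each $f_k$ by $f_k-b_k+\bar b$, and $\nu$ by the normalization of $e^{-\bar b}\nu$. This commutes with $\sharp$ and preserves Gap, Bias, $\delta$ and $\rho$. So assume $|c_k|\le\Delta$.

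Every transform now has oscillation at most $2\Delta$. Every component of a tuple (5) has oscillation at most $4\Delta$. Lemma A.2 then gives $0\le\hat{\mathcal L}^*-\hat{\mathcal L}(f^\sharp)\le8\Delta$. With fresh test points $x_k'\sim P_k$,
$$\mathrm{Gap}(f^\sharp)+\mathrm{Bias}=\mathbb E\Big[\hat{\mathcal L}^*-\sum_k\lambda_k(f_k^\sharp)^{C_k}(x_k')\Big],$$
and the integrand is at most $10\Delta$ in absolute value.

Draw $m=KN^3$ points from each $P_k$. Then draw the training and test points from these, with replacement. With probability at least $1-1/N$ no index repeats, and given this event the data have their original law. The expectation above and $\delta$ therefore change by at most $20\Delta/N\le20\rho$.

Conditioning on the first stage, we may assume that each $\mathcal X_k$ has at most $m$ points and is the support of $P_k$. Restricting the costs can only increase the numbers $\theta_n$. We keep the original $\rho$ and $\Delta$, and note that $\log m\le3\Lambda$.

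Let $f^*$ be given by Lemma A.2(ii), with conditional plans $\mu^*_{k,x}$ and common marginal $Q$. For admissible $f$, define
$$s_f(k,x,y)=\log\frac{p_x^{f_k}(y)}{p_x^{f_k^*}(y)},\qquad\ell_f(k,x)=\mu_{k,x}^*\big(\phi(s_f)\big)=\mathrm{KL}(\mu_{k,x}^*\|\mu_x^{f_k}).$$
For any tuple $h$, put $Th(k,x)=\mu_{k,x}^*(h_k)$ and $Z(h)=(P-\hat P)Th$. By (7),
$$\mathcal L^*-\mathcal L(f)=P\ell_f,\qquad\hat{\mathcal L}(f)-\hat{\mathcal L}(f^*)=Z(f-f^*)-\hat P\ell_f.$$
Write $R=\mathrm{Gap}(f^\sharp)=\mathbb EP\ell_{f^\sharp}$ and $V=\mathbb EZ(f^\sharp-f^*)$. Taking expectations in the second identity gives
$$\mathrm{Bias}+\mathbb E\hat P\ell_{f^\sharp}=\delta+V.\tag{9}$$

Let $\mathcal F$ consist of all tuples $\mathrm{Step}(P',u)$, where each $P_k'$ is an empirical measure of $N$ points of $\mathcal X_k$ and $u_k$ has maximum $0$ on its support. Up to additive constants that affect none of these quantities, $f^\sharp\in\mathcal F$. For $f,f'\in\mathcal F$,
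$$|s_f|\le8\Delta,\qquad|s_f-s_{f'}|\le2\|f-f'\|_\infty.$$

**Step 1: covering at large scales.** Put $t_j=64(\rho+\Lambda)2^j$. Let $J\ge0$ be the first index with $t_J\ge4(\Delta+\log N)$. Since $\Delta\le N\rho$, we have $J\le C\Lambda$.

*Claim. For $0\le j\le J$, the class $\mathcal F$ splits into at most $e^{H_j}$ cells of supremum-norm diameter at most $t_j$, where*
$$H_j=CKN\rho^2\Lambda^2/t_j^2.$$
*At level $J$, one cell suffices.*

For $f\in\mathcal F$, put $v_k(y)=\min_{x\in\operatorname{supp}P_k'}[c_k(x,y)-u_k(x)]$. Then $|v_k|\le\Delta$ and $v_k\le g_k\le v_k+\log N$. So $\|f\|_\infty\le2(\Delta+\log N)$, which settles level $J$.

Let $t=t_j$ with $j<J$. Then $\Delta>15\log N$ and $t<5\Delta$. The term $n=2$ in (4) gives
$$\rho\ge\sqrt{2/N}\,(\Delta-\log N)/2\ge\Delta/(2\sqrt N).$$
In particular, $N\rho^2/t^2\ge1/100$.

Fix $k$. For each possible $v=v_k$, put $v^c(x)=\inf_y[c_k(x,y)-v(y)]\in[-2\Delta,2\Delta]$. We have $v(y)=\min_x[c_k(x,y)-v^c(x)]$, and hence $\|v-v'\|_\infty\le\|v^c-v'^c\|_\infty$.

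Suppose the functions $v^c$ $s$-shatter $x_1,\dots,x_n$ with levels $r_i$, where $s=t/32$ and $2\le n\le N$. For each $l$, use the pattern that is low only at $x_l$. This gives a function $v$ and a point $y_l$ with
$$c_k(x_l,y_l)-v(y_l)\le r_l,\qquad c_k(x_i,y_l)-v(y_l)\ge r_i+s\quad(i\ne l).$$
The code $(x_l,\,y_l,\,c_k(x_l,y_l)-r_l)_l$ has all margins at least $s$. So $\theta_n\le ne^{-s}$. Since $s\ge2\log N$, formula (4) gives $\rho\ge\frac s2\sqrt{n/N}$. Since $s>2\rho$, we get $n\le4N\rho^2/s^2<N$.

Subsets of shattered sets are shattered, so no shattered set has more than $\max\{1,4N\rho^2/s^2\}$ points. By (F4), the functions $v^c$ are covered by $\exp(CN\rho^2\Lambda^2/t^2)$ balls of radius $t/8$. Two tuples that use the same ball for every $k$ differ by at most $2(t/4+\log N)\le t$. This proves the claim.

In each cell, choose a representative whose value of $P\ell$ is within $\rho$ of the infimum over the cell. Write $f^{(j)}$ for the representative of $f$ at level $j$.

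**Step 2: covering at small scales.** Consider the Hellinger distances
$$\mathsf H_f(k,x)=\Big\|\sqrt{p_x^{f_k}}-\sqrt{p_x^{f_k^*}}\Big\|_{L^2(\nu)}.$$
They satisfy $\mathsf H_f^2\le\min\{2,\ell_f\}$.

*Claim. If $\rho<1$ and $\sqrt\rho\le\alpha\le1$, then $\{\mathsf H_f:f\in\mathcal F\}$ has a supremum-norm $\alpha$-net of log-cardinality at most $CKN\rho\Lambda^2/\alpha^2$.*

Here $t_0\le C\Lambda$ and $\alpha\ge N^{-1/2}$. Fix $k$ and a cell at level $0$. Write $p_x^*,p_x^0,p_x$ for the densities associated with $f_k^*,f_k^{(0)},f_k$. Let $q_0$ be the average of all the densities $p_x^*$ and $p_x^0$, $x\in\mathcal X_k$. Let $C_1$ be a large universal constant, $S=2N\rho$, and $n=\lceil C_1S\Lambda/\alpha^2\rceil$.

Define a random function $G$ on $\mathcal X_k$ as follows. Draw $y_1,\dots,y_n$ independently from $q_0\nu$. Draw $b_l,b_l'$ independently and uniformly from the grid $\frac\alpha{100}\mathbb Z\cap[-C_1\Lambda,C_1\Lambda]$. Let $G(x)$ be the Euclidean distance between the unit vectors in the directions
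$$\Big(e^{b_l}\sqrt{p_x^*/q_0}\,(y_l)\Big)_{l\le n}\qquad\text{and}\qquad\Big(e^{b_l'}\sqrt{p_x^0/q_0}\,(y_l)\Big)_{l\le n}.$$
The law of $G$ depends only on the cell and on $k$. We show that every $f$ in the cell satisfies
$$\Pr\big(\|G-\mathsf H_f(k,\cdot)\|_\infty\le\alpha/2\big)\ge e^{-C\Lambda n}.\tag{10}$$

Let $q$ be the probability density proportional to $q_0+\max_xp_x^*+\max_xp_x$. By Lemma A.3(i), the normalizing constant lies in $[1,3S]$. Since $p_x\le e^{2t_0}p_x^0$, we have $|\log(q/q_0)|\le C\Lambda$. Put
$$U_x=\Big(\sqrt{p_x^*/(nq)}\,(y_l)\Big)_{l\le n},\qquad U_x'=\Big(\sqrt{p_x/(nq)}\,(y_l)\Big)_{l\le n}.$$

Suppose first that the $y_l$ are drawn from $q\nu$. Then $|U_x|^2$, $|U_x'|^2$ and $|U_x-U_x'|^2$ are means of i.i.d. variables in $[0,3S]$. Their expectations are $1$, $1$ and $\mathsf H_f(k,x)^2$. Apply (F3) with $z=\log(12m)$. With probability at least $1/2$, for all $x$, the three norms are within $\alpha/12$ of $1$, $1$ and $\mathsf H_f(k,x)$.

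On this event, the distance between the normalized vectors is within $\alpha/4$ of $\mathsf H_f(k,x)$. When the $y_l$ are drawn from $q_0\nu$ instead, the event still has probability at least $e^{-C\Lambda n}$.

The directions of $U_x$ and $U_x'$ are obtained, for all $x$ at once, by taking
$$b_l=\tfrac12\log(q_0/q)(y_l),\qquad b_l'=b_l+\tfrac12(f_k-f_k^{(0)})(y_l).$$
Rounding these numbers to the grid changes the distance by less than $\alpha/4$. The grid has at most $e^{C\Lambda}$ points, so the rounded values are drawn with probability at least $e^{-C\Lambda n}$. This proves (10).

If several functions $\mathsf H_f(k,\cdot)$ are pairwise more than $\alpha$ apart, their events in (10) are disjoint. So a maximal such family has at most $e^{C\Lambda n}$ members, and it is an $\alpha$-net. Take the product over $k$ and the union over cells. Since $H_0\le CKN\rho$, the claim follows.

**Step 3: the linear term.** We show that
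$$V\le C\Lambda\sqrt{\rho R}+C\kappa\Lambda^2\rho.\tag{11}$$
For $f=f^\sharp$, write
$$f-f^*=w+\sum_{j<J}\big(f^{(j)}-f^{(j+1)}\big)+\big(f^{(J)}-f^*\big),\qquad w=f-f^{(0)}.$$
The last tuple is deterministic, so it contributes zero to $V$. The $j$th difference has norm at most $3t_j$ and takes at most $e^{2H_j}$ values. By (F1), it contributes at most $C\sqrt\kappa\,\rho\Lambda$. The sum over $j$ thus contributes at most $C\kappa\Lambda^2\rho$.

If $\rho\ge1$, then $Z(w)\le2t_0\le C\Lambda\rho$, and (11) follows.

Now let $\rho<1$, so that $t_0\le C\Lambda$. We have $\phi(s)\ge\frac13\min\{|s|,s^2\}$. This implies $(s-s')^2\le24t_0(\phi(s)+\phi(s'))$ whenever $|s-s'|\le2t_0$. The function $s_f-s_{f^{(0)}}$ differs from $w_k(y)$ by a term that does not depend on $y$. Therefore
$$\mathcal E(w):=\sum_k\lambda_k\int\operatorname{Var}_{\mu_{k,x}^*}(w_k)\,dP_k(x)\le24t_0\big(P\ell_f+P\ell_{f^{(0)}}\big)\le C\Lambda(P\ell_f+\rho).$$

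Let $(\sigma_{k,j},\Phi_{k,j},\Psi_{k,j})$ be the singular system of Lemma A.3 for $P_k$ and $f_k^*$. Put $w_{k,j}=Q(w_k\Psi_{k,j})$. Then
$$Z(w)=\sum_k\lambda_k\sum_{j\ge2}\sigma_{k,j}w_{k,j}\,(P_k-\hat P_k)\Phi_{k,j},$$
$$\sum_k\lambda_k\sum_{j\ge2}(1-\sigma_{k,j}^2+\rho)\,w_{k,j}^2\le\mathcal E(w)+\rho t_0^2.$$
Each $(P_k-\hat P_k)\Phi_{k,j}$ with $j\ge2$ has second moment $1/N$. The Cauchy–Schwarz inequality and Lemma A.3(iv) give
$$\mathbb EZ(w)\le\sqrt{C\rho\Lambda}\,\sqrt{\mathbb E\,\mathcal E(w)+\rho t_0^2}\le C\Lambda\sqrt{\rho R}+C\Lambda^{3/2}\rho.$$
This proves (11).

**Step 4: from training loss to population loss.** We show that
$$R\le C\Lambda\,\mathbb E\hat P\ell_{f^\sharp}+C\kappa\Lambda^4\rho.\tag{12}$$
Keep $f=f^\sharp$. Split $\ell_f=\ell_f^{\rm far}+\ell_f^{\rm near}$ by integrating $\phi(s_f)$ over $\{s_f\le-8t_0\}$ and over its complement.

For the far part and $0\le j\le J$, define
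$$\xi_j(k,x)=t_j\,\mu_{k,x}^*\big(s_{f^{(j)}}\le-6t_j\big).$$
This function lies in $[0,t_j]$ and belongs to a fixed family of size at most $e^{H_j}$. We have
$$\{s_f\le-8t_j\}\subset\{s_{f^{(j)}}\le-6t_j\}\subset\{s_f\le-4t_j\}.$$
Also $|s|/3\le\phi(s)\le|s|$ for $s\le-1$. Summing over the dyadic scales gives $\ell_f^{\rm far}\le16\sum_j\xi_j$ and $\sum_j\xi_j\le\frac32\ell_f$. By (F2),
$$\mathbb EP\ell_f^{\rm far}\le48\,\mathbb E\hat P\ell_f+C\kappa\sum_j\frac{t_jH_j}{KN}\le48\,\mathbb E\hat P\ell_f+C\kappa\Lambda^2\rho.$$

For the near part, we have $\phi(s)\le Ct_0(e^{s/2}-1)^2$ when $s>-8t_0$. So $\ell_f^{\rm near}\le Ct_0\mathsf H_f^2$. If $\rho\ge1$, this is at most $C\Lambda\rho$, and (12) follows.

Let $\rho<1$. For each $\alpha_j=2^j\sqrt\rho\le1$ with $j\ge0$, let $\mathsf H^{(j)}$ be a member of the net of Step 2 within $\alpha_j$ of $\mathsf H_f$. Put $\xi_j'=\alpha_j^2\,\mathbf 1\{\mathsf H^{(j)}\ge2\alpha_j\}$. We have
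$$\{\mathsf H_f\ge3\alpha_j\}\subset\{\mathsf H^{(j)}\ge2\alpha_j\}\subset\{\mathsf H_f\ge\alpha_j\}.$$
Hence $\mathsf H_f^2\le9\rho+36\sum_j\xi_j'$ and $\sum_j\xi_j'\le\frac43\mathsf H_f^2\le\frac43\ell_f$. There are at most $C\Lambda$ scales, and (F2) costs $C\kappa\rho\Lambda^2$ at each. Therefore
$$\mathbb EP\mathsf H_f^2\le96\,\mathbb E\hat P\ell_f+C\kappa\Lambda^3\rho.$$
Multiplying by $Ct_0\le C\Lambda$ proves (12).

**Step 5: conclusion.** Combining (9), (11) and (12) gives
$$R\le C\Lambda\delta+C\Lambda^2\sqrt{\rho R}+C\kappa\Lambda^4\rho.$$
Since $R\le8\Delta<\infty$, it follows that $R\le C\Lambda\delta+C\kappa\Lambda^4\rho$. Finally, (9) and (11) give $\mathrm{Bias}\le\delta+R+C\kappa\Lambda^2\rho$. ∎

### A.4 Proof of Theorem 4.3

Let $f^0=0$ if $K\ge2$. If $K=1$, let $f^0$ be $\log(d\nu_0/d\nu)$ minus its $\nu$-mean; this function is bounded. In both cases $\mu_{x_i}^{f_k^0}=\mu_i$.

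For probability vectors $p=(p_k(i))$, let $\mathcal L_p$ be the objective with inputs $\sum_ip_k(i)\delta_{x_i}$. Put
$$F(p)=\sup_{f\text{ admissible}}\big[\mathcal L_p(f)-\mathcal L_p(f^0)\big].$$
The function $F$ is convex and nonnegative. It vanishes at uniform weights, where $f^0$ is balanced. Pair up the indices, and write $i'$ for the partner of $i$.

**Step 1: random imbalance is costly.** Let $p$ be random, with a law invariant under swapping $p_k(i)$ and $p_k(i')$ for any single $k$ and pair. Assume $\mathbb Ep_k(i)=1/n$ and $\mathbb E|p_k(i)-p_k(i')|=2a/n$ for all $k,i$. We claim that
$$\mathbb EF(p)\ge\tfrac12\psi(\beta a/28,\theta).\tag{13}$$

Let $\chi_{k,i}=\operatorname{sign}(p_k(i)-p_k(i'))$. For $t\ge0$, put $w_k=-t\sum_j\chi_{k,j}\mathbf 1_{A_j}$ and $h_k=w_k-\bar w$. The tuple $f^0+h$ is admissible. Each $h_k$ is constant on every $A_i$ and has oscillation at most $4t$.

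Put $e_i=\mu_i(\mathcal Y\setminus A_i)$. Subtracting the value of $h_k$ on $A_i$ and using $\log z\le z-1$ gives
$$\log\mu_i(e^{h_k})\le\mu_i(h_k)+e_i\,\phi(4t).$$
By symmetry, $\mathbb E[p_k(i)\chi_{k',j}]$ equals $a/n$ if $(k',j)=(k,i)$. It equals $-a/n$ if $(k',j)=(k,i')$, and it is zero otherwise. Also $\mathbb E\bar w=0$. Therefore
$$\mathbb EF(p)\ge\frac{\beta at}n\sum_i\big[\mu_i(A_i)-\mu_i(A_{i'})\big]-\frac{\phi(4t)}n\sum_ie_i\ge\frac{\beta at}7-\theta\,\phi(4t),$$
where we used $\frac1n\sum_ie_i\le3/7$. With $z=\beta a/(28\theta)$, the supremum over $t$ equals $\theta[(1+z)\log(1+z)-z]$. This is at least $\frac12\theta z\log(1+z)$, which proves (13).

**Step 2: bias.** Let $p$ be the empirical frequencies of uniform samples of indices. Then $\mathrm{Bias}=\mathbb EF(p)$. The difference $D$ between the counts of two partners satisfies $\mathbb ED^2=2N/n$ and $\mathbb ED^4\le4(\mathbb ED^2)^2$. Hölder's inequality gives $\mathbb E|D|\ge\frac12\sqrt{2N/n}$. So $a=n\,\mathbb E|D|/(2N)\ge\frac14\sqrt{n/N}$. Now apply (13) and (6).

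**Step 3: arbitrary estimators.** Put $a=\sqrt{n/N}/(C_1\Lambda)$, with $C_1$ a large universal constant. For $z\in[-1,1]^{K\times n/2}$, let $p^z$ give weights $(1\pm az_{k,l})/n$ to the $l$th pair of the $k$th input. Draw a vector $\zeta$ of independent uniform signs, and sample from $p^\zeta$. We reveal the sampled indices, which can only help the estimator.

The posterior mean $\hat\zeta$ of $\zeta$ is
$$\hat\zeta_{k,l}=\tanh(D_{k,l}\operatorname{artanh}a),$$
where $D_{k,l}$ is the count difference in the pair. The objective $\mathcal L_{p^z}(f)$ is affine in $z$. Conditioning on the data therefore shows that every estimator has average risk at least
$$\mathbb EF(p^\zeta)-\mathbb EF(p^{\hat\zeta}).$$

Consider $\Gamma(z)=\mathbb EF(p^{z\circ\zeta})$, where $\circ$ is the coordinatewise product. This function is convex, even in each coordinate, and zero at the origin. Hence $\Gamma(z)\le\|z\|_\infty\,\mathbb EF(p^\zeta)$. The law of $\hat\zeta$ is invariant under coordinatewise sign changes, so
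$$\mathbb EF(p^{\hat\zeta})=\mathbb E\,\Gamma(\hat\zeta)\le\mathbb E\|\hat\zeta\|_\infty\cdot\mathbb EF(p^\zeta).$$

Given $\zeta$, each $D_{k,l}$ is a sum of $N$ independent variables in $\{-1,0,1\}$, with mean $\pm2a/n$ and variance at most $2/n$. Bernstein's inequality and a union bound give
$$\mathbb E\|\hat\zeta\|_\infty\le2a\,\mathbb E\max_{k,l}|D_{k,l}|\le Ca\Big(\frac{aN}n+\sqrt{\frac{\Lambda N}n}+\Lambda\Big)\le\frac12$$
for large $C_1$. The average risk is thus at least $\frac12\mathbb EF(p^\zeta)$. Apply (13) and (6). ∎

### A.5 Proofs of Theorem 4.1, Corollary 4.4 and Proposition 4.5

*Proof of Theorem 4.1.* By Lemma A.2(iii), $\hat f^\sharp$ also maximizes $\hat{\mathcal L}$. By Lemma A.2(i), it differs from $\hat f$ by constants, and these have zero weighted sum. So $\mathcal L(\hat f^\sharp)=\mathcal L(\hat f)$, and Theorem 4.2 with $\delta=0$ gives both upper bounds.

For the lower bounds, take the code of Lemma A.1(iv), and let $\nu_0\propto\sum_je^{v_j}\delta_{y_j}$. Let $A_i$ be the set where $i$ is the first index maximizing $d\mu_i/d\nu_0$. By Jensen's inequality,
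$$\sum_i\mu_i(A_i)=\int\max_i\frac{d\mu_i}{d\nu_0}\,d\nu_0\ge\sum_i\frac1{1+\sum_{j\ne i}e^{-d_{ij}}}\ge\frac n{1+\theta}.$$
Theorem 4.3 now applies. ∎

*Proof of Corollary 4.4.* Let $\epsilon>0$. Write the bias as
$$\mathbb E\big[\mathrm{EOT}_\epsilon(\hat P,\hat Q)-\mathrm{EOT}_\epsilon(\hat P,Q)\big]+\mathbb E\big[\mathrm{EOT}_\epsilon(\hat P,Q)-\mathrm{EOT}_\epsilon(P,Q)\big].$$
The second term is a bias with $K=1$ and $\nu=Q$. Given $\hat P$, the first is a bias with $K=1$, $\nu=\hat P$ and the transposed cost, which has the same $\theta_n$. Both terms are nonnegative, so Theorem 4.1 gives both bounds.

Now consider $\epsilon=0$. If $\Delta(c)=0$, all three quantities vanish. Otherwise, Lemma A.1(i) and $\gamma_n\ge0$ give $\rho_N(c,\epsilon)\to\rho_N(c,0)$ as $\epsilon\to0$. If $P$ has at most $m$ atoms, then
$$0\le\mathrm{EOT}_\epsilon(P,Q)-\mathrm{EOT}_0(P,Q)\le\epsilon\log m.$$
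The hard inputs of Theorem 4.3 have at most $N$ atoms, so the lower bound passes to the limit. The upper bound does too, for finitely supported $P$ and $Q$.

For general $P,Q$, draw $m$ independent pairs from a coupling whose cost is within $\eta$ of optimal. Their empirical marginals $P',Q'$ satisfy $\mathbb E\,\mathrm{EOT}_0(P',Q')\le\mathrm{EOT}_0(P,Q)+\eta$. Draw $N$ points independently from each of $P'$ and $Q'$. The joint law of these points is within $2N^2/m$ of $P^{\otimes N}\otimes Q^{\otimes N}$ in total variation. Apply the upper bound to $P',Q'$, and let $m\to\infty$ and $\eta\to0$. ∎

*Proof of Proposition 4.5.* If $\gamma_n\ge2\log N$, Lemma A.1(i) gives $\sqrt{n/N}/\theta_n\ge e^{\gamma_n}/N\ge e^{\gamma_n/2}$. This proves the lower bound.

For the upper bound, take the code of Lemma A.1(iv). By Markov's inequality, at least $(1-\sqrt\theta)n\ge n/8$ indices $i$ satisfy $\sum_{j\ne i}e^{-d_{ij}}\le\sqrt\theta$. Put $n'=\max\{2,\lceil n/8\rceil\}$. Keeping only those indices gives
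$$\gamma_{n'}\ge\tfrac12\log(1/\theta)\ge1/8.$$
When $n'=2$, this bound follows directly from $\gamma_2=\log(1/\theta_2)$ and $\theta_2\le\theta$. Finally,
$$\rho_N\le C\sqrt{n/N}\,\log(1+1/\theta)\le C\gamma_{n'}\sqrt{n'/N}.\qquad∎$$
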